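# Behavioral Shaping for Ellipsoids: The Quadratic Cost of Eccentricity

Claude

*Autonomous unpublished manuscript*

## Abstract

In shaped search, an agent receives membership oracles for $k$ nested concepts, each retaining at least a $\gamma$ fraction of the volume of its predecessor, and must find a point in the last one. For $\gamma>1/2$ and ellipsoids of eccentricity at most $L$ in $\mathbb R^d$, Chhabra, Jacobs, and Štefankovič (2007) gave an agent that makes $O(L^2d^{3/2}\ln d)$ ray-shooting queries per oracle. We show that on long sequences the dependence on $d$ can be removed, while the factor $L^2$ cannot. For $\gamma\in[1/2,1)$, $L\le\sqrt{d/\ln d}$, and $k\ln(1/\gamma)$ at least a large constant times $d\ln(2L)$, the randomized complexity is $\Theta(L^2\ln(1/\gamma))$ membership queries per oracle. For unrestricted ellipsoids and fixed $\gamma\in[1/2,1)$, we prove a lower bound of $\Omega(d)$ membership queries per oracle and give a deterministic agent that makes $O(d\ln d)$. The lower bounds hold even when all the oracles are available at once. For fixed $\gamma$ and large $d$ and $L$, they extend to exact ray-shooting oracles with the loss of a factor $\ln d$.

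**Keywords:** behavioral shaping, membership queries, ellipsoids, lower bounds

## 1. Introduction

A trainer who shapes a behavior rewards ever closer approximations of it (Skinner, 1938). Chhabra, Jacobs, and Štefankovič (2007), henceforth CJS, modeled this as a search through a shrinking sequence of concepts. They determined the query complexity for intervals and left it open for their other classes. For ellipsoids, their agent stays near the center by repeatedly moving toward the midpoints of chords. Its cost, $O(L^2d^{3/2}\ln d)$ ray-shooting queries per oracle, is to our knowledge the best published bound for this class.

This paper asks how far that bound can be lowered. The factor $L^2$ is the condition number of a quadratic form, so one might expect acceleration to reduce it to $L$. For a single ellipsoid it does: a point well inside can be moved close to the center with $O(dL\ln^2(2L))$ membership queries (Lemma 6.2). We show that no such saving is possible under shaping. A teacher who shrinks the volume by a factor $L^{O(d)}$ can force the agent to learn about $L^2\ln L$ unrelated vectors, one after another, each with $\Omega(d)$ coordinates. We also give an agent that matches this bound.

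The closest lower bounds concern one fixed object. Vempala (2026) proves that linear optimization and sampling over a convex body need $\Omega(d^2/\ln^2d)$ membership queries. Dorn et al. (2026) and the preprint arXiv:2612.48260 give lower bounds for minimization from function values and from comparisons. A fixed quadratic of condition number $L^2$ can be minimized with about $dL$ values, so bounds of that kind do not give the $dL^2$ that we need. In nested convex body chasing (Bubeck et al., 2020) the sets do change, but they are revealed to the algorithm and the cost is movement.

Several of our tools are borrowed. Bounding the Gaussian measure of the instances that share a transcript is also the approach of Vempala (2026). Hiding coordinates so that they must be found in order goes back to Nemirovski and Yudin (1983). Our agents compute normals from membership queries, as in Grötschel et al. (1988) and Lee et al. (2018). They also use the relaxation method (Agmon, 1954; Motzkin and Schoenberg, 1954), Chebyshev iteration (Golub and Varga, 1961), and a variant of the symmetric rank-one update (see Nocedal and Wright, 2006).

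Section 2 gives the model and the results. Sections 3 and 4 prove the lower bounds for membership and ray-shooting queries. Section 5 gives an agent for arbitrary ellipsoids, and Section 6 one for bounded eccentricity. Section 7 lists open questions. Four technical lemmas are proved in the appendix.

## 2. The Model

Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. The *eccentricity* of an ellipsoid is the ratio of its longest to its shortest semi-axis. Let $\mathcal E_{d,L}$ be the class of ellipsoids in $\mathbb R^d$ of eccentricity at most $L$.

**Definition 2.1** (CJS) A *$\gamma$-shaping sequence* of length $k$ is a chain of concepts $S_0\supseteq\dots\supseteq S_k$ with $\mathrm{vol}(S_{t+1})\ge\gamma\,\mathrm{vol}(S_t)$. The agent knows $\gamma$, the class, and $S_0$. It visits the oracles for $S_1,\dots,S_k$ in order, cannot return to an earlier one, and must output a point of $S_k$. Its cost *per oracle* is its expected number of queries divided by $k$.

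The sequence is fixed before the agent's coin flips, and only queries are counted. A *membership query* asks whether $x\in S_t$. A *ray-shooting query* $(x,v)$ reports that $x\notin S_t$, or else returns the exact endpoints of the chord through $x$ in direction $v$. An agent has *simultaneous access* if it knows $k$ and may query the oracles in any order. We write
$$V=k\ln(1/\gamma).$$

### 2.1 Our Results

Our main result is the following lower bound.

**Theorem 2.2** *There is an absolute constant $C$ with the following property. Let $L\ge1$, $\gamma\in(0,1)$, and $V\ge Cd\ln(2L)$. Consider a randomized agent with simultaneous access that succeeds with probability at least $1/2$ on every $\gamma$-shaping sequence of length $k$ in $\mathcal E_{d,L}$ starting at the unit ball. On some such sequence its expected number of membership queries is*

1. *$\Omega(\min\{L^2,d/\ln d\}\cdot V)$;*
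2. *$\Omega(\varepsilon dV)$, if $L\ge d^{1/2+\varepsilon}$ with $\varepsilon\in(0,1/2]$.*

A ray-shooting query returns real numbers, which could carry unlimited information. It nevertheless saves at most a logarithmic factor in these bounds.

**Theorem 2.3** *Fix $\gamma\in(0,1)$, and let $d$ and $L$ be sufficiently large. Every agent for $\mathcal E_{d,L}$, even a randomized one with simultaneous access and success probability $1/2$, needs $\Omega(\min\{L^2,d/\ln d\}/\ln d)$ ray-shooting queries per oracle on some sequence. If $L\ge d$, it needs $\Omega(d/\ln d)$. The constants may depend on $\gamma$.*

The next theorem shows that these bounds are close to the truth. Its agents never err and do not need to know $k$.

**Theorem 2.4** *Let $\gamma\in[1/2,1)$.*

1. *For arbitrary ellipsoids, there are deterministic agents making $O(Vd\ln d)$ membership queries or $O(Vd)$ ray-shooting queries.*
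2. *For $\mathcal E_{d,L}$ with $L\le d$, there is a randomized agent making $O(L^2(V+d\ln(2L)))$ membership queries in expectation. A deterministic agent achieves the same bound with ray-shooting queries.*

**Corollary 2.5** *Let $\gamma\in[1/2,1)$, $L\le\sqrt{d/\ln d}$, and $V\ge Cd\ln(2L)$. The randomized complexity of shaped search for $\mathcal E_{d,L}$ on sequences of length $k$ is $\Theta(L^2\ln(1/\gamma))$ membership queries per oracle, with or without simultaneous access.*

The table gives the worst-case cost per oracle for fixed $\gamma\in(1/2,1)$ and large $d$ and $L$. Starred bounds assume $k=\Omega(d\ln(2L))$.

| Queries | Eccentricity | CJS | Lower bound | Upper bound |
|---|---|---|---|---|
| membership | $L\le\sqrt{d/\ln d}$ | | $\Omega(L^2)$ | $O(L^2)^*$ |
| membership | $L\ge d$ | | $\Omega(d)$ | $O(d\ln d)$ |
| ray-shooting | $L\le\sqrt{d/\ln d}$ | $O(L^2d^{3/2}\ln d)$ | $\Omega(L^2/\ln d)$ | $O(L^2)^*$ |
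| ray-shooting | $L\ge d$ | $O(L^2d^{3/2}\ln d)$ | $\Omega(d/\ln d)$ | $O(d)$ |

## 3. The Lower Bound for Membership Queries

The hard ellipsoids are thin around a hidden subspace $y=Gz$. The teacher pins down the coordinates of $z$ one at a time, each at a slightly displaced value. To follow the displacement of $z_j$, the agent must also move $y$, and so it must learn a new column of $G$. A displacement of a constant multiple of the thin width costs the teacher only $O(d/L^2+\ln L)$ in the logarithm of the volume.

In this section and the next we count the agent's output as its last query.

**Proposition 3.1** *Let $s\ge1200$ and $\Lambda\ge2s$, and let $m$ be an integer with*
$$16\le m\le\min\{d/2,\ (\Lambda/s)^2\ln\Lambda\}.$$
*Suppose $r=\lfloor V/(4d\ln\Lambda)\rfloor\ge1$. There is a distribution on $\gamma$-shaping sequences of length $k$ in $\mathcal E_{d,25\Lambda}$, starting at the unit ball, on which every deterministic agent with simultaneous access and $Q\le rmd\ln s/100$ membership queries succeeds with probability less than $1/4$.*

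### 3.1 The Construction

Put $n=d-m$ and write $x=(y,z)\in\mathbb R^n\times\mathbb R^m$. Let $G$ be an $n\times m$ matrix with independent $N(0,1/n)$ entries, conditioned on $\|G\|\le4$. Before conditioning, $E\|G\|\le1+\sqrt{m/n}\le2$ (Davidson and Szarek, 2001), so this event has probability at least $1/2$. The shear $(y,z)\mapsto(y-Gz,z)$ has determinant $1$, and both it and its inverse have norm at most $5$.

Let
$$\ell_j=\tfrac15(1-2s^2/\Lambda^2)^{j/2},\qquad u_j=\pm s\ell_{j-1}/\Lambda,$$
with independent uniform signs. Then $\ell_{j-1}^2-\ell_j^2=2u_j^2$, and $\ell_m^2\ge e^{-4ms^2/\Lambda^2}/25\ge\Lambda^{-4}/25$. For $0\le j\le m$ define
$$p_j(x)=\Lambda^2|y-Gz|^2+\Lambda^2\sum_{h\le j}(z_h-u_h)^2+\sum_{h>j}z_h^2-\ell_j^2 .\tag{1}$$
Also put
$$p_{-1}(x)=\frac{|x|^2-1}{25},\qquad p_{m+1}(x)=25\Lambda^2\left(|x-(Gu,u)|^2-\Lambda^{-8}\right).$$

We have $p_{-1}\le p_0\le\dots\le p_{m+1}$ everywhere. The first and last inequalities follow from the bounds on the shear and on $\ell_m$. For the others,
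$$p_j-p_{j-1}=\Lambda^2(z_j-u_j)^2+2u_j^2-z_j^2\ge0.$$

Interpolate linearly between consecutive polynomials and take the sets where they are nonpositive. This gives a continuous nested family of ellipsoids, leading from the unit ball to a ball of radius $\Lambda^{-4}$. Every quadratic part has its eigenvalues in $[1/25,25\Lambda^2]$, so every member has eccentricity at most $25\Lambda$. We call this family a *round*.

Concatenate $r$ independent rounds, each scaled and translated so that it starts at the final ball of the previous one. Let $G_i$ be the matrix of round $i$, and let $K_{i,j}$ be its ellipsoid $\{p_j\le0\}$, for $0\le j\le m$. The volume of $K_{i,j}$ is not random.

Finally, let $S_t$ be the first member of the family whose volume is $\max\{\gamma^t,\Lambda^{-4dr}\}\,\mathrm{vol}(S_0)$. This is a $\gamma$-shaping sequence, and $S_k$ is the final ball of round $r$.

### 3.2 The Analysis

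The following lemma, proved in the appendix, says that a nearly triangular system of guesses about $G$ is unlikely to be right.

**Lemma 3.2** *Let $J\subseteq[m]$. For $j\in J$, fix $y^j\in\mathbb R^n$ and $z^j\in\mathbb R^m$ with $\sum_{h<j}(z^j_h)^2\le4$ and $|z^j_j|\ge s-1$. Then*
$$P\left(|y^j-Gz^j|\le2\text{ for all }j\in J\right)\le s^{-|J|n/2}.$$

**Proof of Proposition 3.1:**
Assume that the agent makes exactly $Q$ queries. Let $x^{i,j}$ be the first query point that lies in $K_{i,j}$, *regardless of which oracle was asked*. If the agent succeeds, all these points exist.

Suppose that they exist. For $1\le j\le m$, use the coordinates of round $i$ and write
$$(\Delta y,\Delta z)=(\Lambda/\ell_{j-1})(x^{i,j}-x^{i,j-1}).$$
Both points lie in $K_{i,j-1}$, so (1) gives
$$|\Delta y-G_i\Delta z|\le2,\tag{2}$$
$$\sum_{h<j}(\Delta z_h)^2\le4.\tag{3}$$
Call the pair $(i,j)$ *long* if (3) holds and $|\Delta z_j|\ge s-1$. Translations cancel in the differences and the scales are not random, so whether a pair is long depends only on the two points.

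We first show that many pairs are long. Condition on all the matrices and on all the signs preceding that of $u_j$ in round $i$. This determines every $S_t$ whose volume is at least $\mathrm{vol}(K_{i,j-1})$. Every other $S_t$ is contained in $K_{i,j-1}$, and therefore answers "no" until $x^{i,j-1}$ is queried. Hence the existence and the value of $x^{i,j-1}$ are determined as well.

It follows that, with conditional probability at least $1/2$, either $x^{i,j-1}$ does not exist or its coordinate $z_j$ satisfies $u_jz_j\le0$. In the second case $z_j$ is at distance at least $s\ell_{j-1}/\Lambda$ from $u_j$. The same coordinate of $x^{i,j}$, if that point exists, is within $\ell_j/\Lambda$ of $u_j$, so $(i,j)$ is long. By the Azuma–Hoeffding inequality, the probability that the agent succeeds with fewer than $rm/4$ long pairs is at most $e^{-rm/8}$.

Next we count. The list $(x^{i,j})$ is determined by the $Q$ answers and by the nondecreasing sequence of times at which its points are queried. So it belongs to a fixed collection of at most
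$$2^Q\binom{Q+r(m+1)}{r(m+1)}\le 2^Q\cdot2^{Q+2rm}$$
lists. Fix one that has at least $rm/4$ long pairs. By Lemma 3.2, the independence of the $G_i$, and $n\ge d/2$, its long pairs all satisfy (2) with probability at most $s^{-rmd/16}$. The probability of success is therefore at most
$$e^{-rm/8}+2^Q\cdot2^{Q+2rm}s^{-rmd/16}.\tag{4}$$
The first term is at most $e^{-2}$. Since $Q\le rmd\ln s/100$ and $d\ge32$, the second is at most $s^{-rmd/25}$. Their sum is less than $1/4$. ■

**Proof of Theorem 2.2:**
By Markov's inequality we may stop a randomized agent after a constant multiple of its expected cost, keeping its success probability above $1/4$. We may then fix its coins. Thus Proposition 3.1 gives the lower bound
$$\Omega(Vm\ln s/\ln\Lambda)\tag{5}$$
for any admissible parameters with $25\Lambda\le L$.

For part 1, let $\Lambda=\min\{L/25,\sqrt{d/\ln d}\}$. If $\Lambda\ge2400$, take $s=1200$ and $m=\lfloor(\Lambda/s)^2\ln\Lambda\rfloor$. These are admissible, and (5) is $\Omega(\Lambda^2V)$.

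If $\Lambda<2400$, we need only $\Omega(V)$, and the counting argument that CJS use for intervals applies. The unit ball contains at least $4^{-d}e^V$ disjoint balls of radius $e^{-V/d}$. Each of them ends a $\gamma$-shaping sequence of balls of length $k$. An agent with $Q$ queries has at most $2^Q$ outputs, so it needs $Q=\Omega(V)$.

For part 2, if $d^\varepsilon<30000$, then $\varepsilon d=O(d/\ln d)$ and part 1 applies. Otherwise take $s=d^\varepsilon/25$, $\Lambda=s\sqrt d$, and $m=\lfloor d/2\rfloor$. Then $\ln s/\ln\Lambda\ge\varepsilon/2$, and (5) is $\Omega(\varepsilon dV)$. ■

## 4. The Lower Bound for Ray-Shooting Queries

We perturb each ellipsoid by a tiny random quadratic. This limits an exact answer to $O(\ln d)$ useful bits.

**Proof of Theorem 2.3:**
Choose $s,\Lambda,m$ as in the preceding proof, with $L/2$ in place of $L$. For the second claim use $\varepsilon=1/4$. In both cases $\Lambda\le d$. Apply the construction with rate $\sqrt\gamma$ and length $k=\lceil8d\ln\Lambda/\ln(1/\gamma)\rceil\le d^2$, so that $r=1$.

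Write $S_t=\{P_t\le0\}$, where $P_t$ is the interpolated polynomial. The $P_t$ increase with $t$, and $\min P_t\le-d^{-6}$. Put $\theta=d^{-20}$ and $\sigma=d^{-30}$. For $t\ge1$ let
$$\widetilde P_t=P_t+t\theta+\sigma Z_t,\qquad\widetilde S_t=\{\widetilde P_t\le0\},$$
where the $Z_t$ are independent polynomials of degree at most two with independent standard Gaussian coefficients.

With probability $1-o(1)$, all these coefficients have absolute value at most $d$. Then, on the unit ball,
$$P_t<\widetilde P_t\le P_t+2d^{-18},\qquad\widetilde P_t\le\widetilde P_{t+1}.$$
Also, the quadratic part of each $P_t$ changes by at most $d^{-28}$ in norm. So $\widetilde S_t$ is an ellipsoid of eccentricity at most $50\Lambda\le L$. It contains the copy of $S_t$ shrunk about its center by the factor $\sqrt{1-2d^{-12}}$. It also avoids the boundary of $S_t$, and hence lies inside $S_t$. For large $d$, the sequence $S_0,\widetilde S_1,\dots,\widetilde S_k$ is therefore a valid $\gamma$-shaping sequence.

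We give the agent a stronger oracle. On query $(t,x,v)$, it says whether $x\in S_t$ and, if so, reveals $\widetilde P_t(x)$ and $\widetilde P_t(x\pm v)$. This determines the ray-shooting answer for $\widetilde S_t$. Consider a deterministic agent making $Q$ such queries, and define the points $x^{1,j}$ from their base points $x$. After also conditioning on the $Z_t$, the argument that many pairs are long applies unchanged.

It remains to replace the count of $2^Q$ answer strings. Every revealed value is a known linear functional of the coefficient vector of some $\widetilde P_t$. Orthonormalize each functional against those already revealed for the same $t$. The coefficient vector of $P_t+t\theta$ has norm at most $d^4$. Given $G$, $u$, and the past, each new number therefore has law $N(\mu,\sigma^2)$ for some $|\mu|\le d^4$. Add dummy $N(0,\sigma^2)$ variables so that every answer consists of one bit and three such numbers.

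Let $\psi$ be the pointwise supremum of the densities of $N(\mu,\sigma^2)$ over $|\mu|\le d^4$. Then
$$\int\psi=1+\frac{2d^4}{\sigma\sqrt{2\pi}}\le d^{35}.$$
For every $G$ and $u$, the law of the transcript is dominated by one fixed measure $\nu$: the product of counting measure for each bit and of $\psi$ for each number. Its total mass is at most $d^{106Q}$.

A transcript and a sequence of times determine a list of points. If that list has at least $m/4$ long pairs, the set of matrices satisfying (2) on those pairs has probability at most $s^{-md/16}$. Integrating over $\nu$ and summing over the times gives (4) with its factor $2^Q$ replaced by $d^{106Q}$.

Thus the agent succeeds with probability at most $e^{-2}+o(1)$ unless $Q=\Omega(md\ln s/\ln d)$. We pass to randomized agents as before and divide by $k=O(d\ln\Lambda)$. ■

## 5. Arbitrary Ellipsoids

Write an ellipsoid as $S=\{x:\|x-c\|_A\le1\}$, where $\|v\|_A^2=v^{\mathrm T}Av$. Call $x$ *inner* if $\|x-c\|_A\le9/10$, and *central* if $\|x-c\|_A\le1/20$.

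**Lemma 5.1** *Let $S'\subseteq S$ be ellipsoids with matrices $A'$ and $A$, and suppose $\mathrm{vol}(S')\ge\mathrm{vol}(S)/2$. Then $A\preceq A'\preceq4A$, and every central point of $S$ is inner in $S'$.*

As CJS do for intervals, our agents use only every $\lfloor\ln2/\ln(1/\gamma)\rfloor$-th oracle. At most $3V$ oracles are used. By Lemma 5.1, a central point of the last ellipsoid used lies in the target. So from now on we assume $\gamma=1/2$ and bound the cost in terms of $k$. The task is to find a central point of each $S_t$.

Fix an inner point $o$ of $S$, and put
$$\varphi=\|o-c\|_A^2,\qquad H=\frac{A}{1-\varphi},\qquad g=H(o-c),\qquad B=H+gg^{\mathrm T}.$$
Then $A\preceq H\preceq6A$ and $S-o=\{y:y^{\mathrm T}Hy+2g\cdot y\le1\}$. The gauge function of $S-o$ is
$$N(v)=g\cdot v+\|v\|_B,$$
and it satisfies
$$\tfrac12\|v\|_A\le N(v)\le10\|v\|_A,\qquad g\cdot v=\frac{N(v)-N(-v)}2,\qquad v^{\mathrm T}Hv=N(v)N(-v).\tag{6}$$
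One membership query compares $N(v)$ with any chosen number. One ray-shooting query gives $N(\pm v)$ exactly.

The first agent maintains a matrix $E\succeq A^{-1}$, starting from $E=A_0^{-1}$ and $x=c_0$. In each iteration it either moves toward the center or finds a direction in which $E$ is too large.

> **input:** an inner point $x$ of $S$, a matrix $E\succeq A^{-1}$, and an oracle for $S$.
> **output:** a central point $x$ and an updated $E\succeq A^{-1}$.
>
> 1. Change coordinates so that $E=I$, and set $o=x$. Find the least power of two $M\ge1$ with $N(\pm e_i)\le M$ for all $i$. If $M\ge512$, choose $v\in\{\pm e_i\}$ with $N(v)>M/2$ and go to step 4.
> 2. Compute $\hat g$ with $|\hat g-g|\le1/100$. If $|\hat g|\le1/25$, return.
> 3. Set $v=-\hat g/|\hat g|$. If $N(v)\le256$, set $x\leftarrow x+10^{-8}v$ and go to step 1.
> 4. Compute a unit vector $\hat u$ within $1/(10\sqrt d)$ of $u=Av/|Av|$. Set $E\leftarrow(1+\frac1{50d})I+\frac1{50}vv^{\mathrm T}-\frac12\hat u\hat u^{\mathrm T}$ and go to step 1.

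**Algorithm 1:** Recentering in an arbitrary ellipsoid.

**Proof of part 1 of Theorem 2.4:**
In the coordinates of step 1 we have $A\succeq I$. If step 2 returns, then $\|x-c\|_A\le|A(x-c)|\le|g|\le1/20$, so $x$ is central.

If step 3 moves $x$, then $v\cdot g\le-3/100$ and $\|v\|_A\le512$. With $\lambda=10^{-8}$, the change in $\varphi$ is
$$2\lambda(1-\varphi)v\cdot g+\lambda^2\|v\|_A^2\le-\lambda/200.$$
So $x$ remains inner, and there are $O(1)$ moves per oracle.

At step 4 we have $N(v)>\max\{256,M/2\}$, and hence
$$|Av|\ge\|v\|_A^2\ge\max\{10,M^2/400\}.\tag{7}$$
Let $P=I-A^{-1}$. Then $0\preceq P\preceq I$ and $Pu=u-v/|Av|$. For every $z$ we have $z^{\mathrm T}Pz\ge|Pz|^2\ge(Pu\cdot z)^2$, while
$$(\hat u\cdot z)^2\le2(Pu\cdot z)^2+\frac{4(v\cdot z)^2}{|Av|^2}+4|\hat u-u|^2|z|^2.$$
Together with (7), these inequalities show that the new $E$ satisfies $E\succeq I-P=A^{-1}$. Its trace is $d-0.46$, so its determinant is at most $e^{-0.46}$.

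The potential $\Phi=\ln\det(EA)$ is nonnegative and starts at zero. It increases by at most $\ln4$ at a new oracle and decreases by at least $0.46$ at step 4. Thus there are $O(k)$ iterations in total.

It remains to bound the cost of an iteration. When the algorithm returns, $A_{ii}\le512^2$ for all $i$, so $\Phi=O(d)$ by Hadamard's inequality. Hence $\Phi=O(d)$ at all times, and $M\le20e^{\Phi/2}$. Step 1 scans the $2d$ vectors and doubles $M$ whenever a test fails, which takes $O(d+\ln M)=O(d)$ queries.

By (6) and polarization, $g$ and $Hv$ are determined by the values of $N$ at $\pm e_i$ and $\pm v\pm e_i$. These values are at most $2M\sqrt d$, by sublinearity. With $O(\ln d)$ bisection steps each, we find them to within any desired constant multiple of $M/d^2$. This suffices for step 2, where $M\le256$. It suffices for step 4 by (7), since $Hv$ is a multiple of $Av$ by a factor of at least one.

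An iteration therefore takes $O(d\ln d)$ membership queries or $O(d)$ ray-shooting queries. ■

## 6. Bounded-Eccentricity Ellipsoids

Let $a\ge b$ be the longest and shortest semi-axes of $S$. Let $R=A_{11}^{-1/2}\in[b,a]$ be the half-length of the central chord in direction $e_1$. By the parallelogram law,
$$x\pm\rho e_1\in S\quad\Longrightarrow\quad\|x-c\|_A^2\le1-\rho^2/R^2.\tag{8}$$
So two queries certify that $x$ is central, provided that $\rho$ is close to $R$. The agent keeps such a segment inside the ellipsoid and corrects its position only when an endpoint falls out.

Put $\eta=1/2400$ and $\kappa=\eta/12$. In the next two lemmas, $S\in\mathcal E_{d,L}$, and the agent knows an inner point $o$ and a length $\rho\in[R/2,2R]$.

**Lemma 6.1** *Let $v\ne0$, $w=\nabla N(v)$, and $0<\xi\le\min\{\epsilon,1/\rho\}$. With*
$$O\left(d\ln(2+|w|/\epsilon)+\ln\frac{dL}{\rho\xi}\right)$$
*membership queries, one can deterministically compute $\hat w$ with $|\hat w-w|\le\epsilon$. At the same cost, one can compute a random $\hat w$ that always satisfies this inequality and also has $|E\hat w-w|\le\xi$. With $O(d)$ ray-shooting queries, one can compute $w$ exactly.*

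**Lemma 6.2** *With $O(dL\ln^2(2L))$ queries, one can deterministically find a central point and a number $\hat R\in[(1-\eta)R,R]$.*

The agent works in *phases*. A phase starts with an estimate $\hat R$ and sets $\rho=(1-2\eta)\hat R$ and $W=1/\rho$. It lasts for
$$n_*=\lceil51200L^2/\kappa^2\rceil$$
updates, possibly spread over many oracles. The first phase starts with $x=c_0$ and $\hat R=R_0$.

> **input:** a central point $x$ of $S_{t-1}$, the state of the current phase, and an oracle for $S_t$.
> **output:** a central point $x$ of $S_t$.
>
> 1. Set $o\leftarrow x$.
> 2. If both points $x\pm\rho e_1$ lie in $S_t$, return. Otherwise let $z$ be one that does not, and write $w=\nabla N(z-o)$.
> 3. Compute $\tilde w$ deterministically with $|\tilde w-w|\le W$. Set $W\leftarrow\max\{W,|\tilde w|/2\}$.
> 4. Compute the random estimate $\hat w$ of Lemma 6.1 with $\epsilon=W$ and $\xi=\kappa/((4L+n_*)\rho)$. Update $x\leftarrow x-\kappa\hat w/(16W^2)$.
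> 5. If this was update number $n_*$ of the phase, set $x\leftarrow o$, obtain $\hat R$ from Lemma 6.2, and start a new phase. Go to step 2.

**Algorithm 2:** Tracking a segment.

**Proof of part 2 of Theorem 2.4:**
By Lemma 5.1, $R_t$ and $b_t$ are nonincreasing. At every oracle $t$ of a phase that started at oracle $t_0$, we therefore have
$$\rho\ge(1-3\eta)R_{t_0}\ge(1-3\eta)R_t.$$
By (8), a returned point satisfies $\|x-c_t\|_{A_t}^2\le6\eta=1/400$. It is central, so the agent never errs.

Moreover, either $t=t_0$, or the segment fitted inside $S_{t-1}$ and $\rho\le R_{t-1}\le2R_t$. In both cases the hypotheses of Lemmas 6.1 and 6.2 hold.

We first bound the cost of a phase. By (6), $|w|\le10/b_t$. After step 3 we have
$$|w|\le3W,\qquad1/\rho\le W\le10/b_t\le20L/\rho.$$
In particular $|\hat w|\le4W$, and an update moves $x$ by at most $\rho$. Since $L\le d$, step 4 costs $O(d)$ queries. Step 3, run with the same $\xi$, costs $O(d+d\ln(W_{\rm new}/W_{\rm old}))$, and these logarithms sum to $O(\ln(2L))$ over the phase. Including Lemma 6.2, a phase costs $O(L^2d)$ queries, apart from the two final tests at each oracle.

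Next we bound the number of phases. Consider a phase that starts at oracle $t_0$. Let $t_1\le k$ be the last index with
$$R_{t_1}\ge(1-\eta)R_{t_0}\qquad\text{and}\qquad b_{t_1}\ge b_{t_0}/2,$$
and put $x^*=c_{t_1}$. We show that the updates at oracles $t\in[t_0,t_1]$ make progress toward $x^*$.

The function $\tau\mapsto\|x^*+\tau e_1-c_t\|_{A_t}^2$ is a quadratic with leading coefficient $1/R_t^2$. It is at most $1$ at $\tau=\pm R_{t_1}$. At $\tau=\pm\rho$ it is therefore at most
$$1-\frac{R_{t_1}^2-\rho^2}{R_t^2}\le1-(1-\eta)^2+(1-2\eta)^2\le1-\eta.$$
Thus $z^*=x^*+(z-x)$ satisfies $\|z^*-c_t\|_{A_t}\le1-\eta/2$ and $\|z^*-o\|_{A_t}\le2$. It follows that $o+(1+\eta/4)(z^*-o)\in S_t$, and so $N(z^*-o)\le1-\eta/6$.

Since $N$ is a gauge, $w\cdot(z-o)=N(z-o)>1$ and $w\cdot(z^*-o)\le N(z^*-o)$. Subtracting gives
$$w\cdot(x-x^*)\ge\eta/6=2\kappa.$$

At the start of the phase, $|x-x^*|\le2a_{t_0}\le4L\rho$. Throughout the phase, therefore, $|x-x^*|\le(4L+n_*)\rho$. By the choice of $\xi$, we get $E\hat w\cdot(x-x^*)\ge\kappa$. Conditionally on the past, each update decreases $|x-x^*|^2$ in expectation by at least
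$$\frac{\kappa^2}{8W^2}-\frac{\kappa^2}{16W^2}\ge\frac{\kappa^2b_{t_1}^2}{1600}\ge\frac{\kappa^2b_{t_0}^2}{6400}.$$
Initially $|x-x^*|^2\le4L^2b_{t_0}^2$. So the expected number of updates that this phase makes at oracles up to $t_1$ is at most $25600L^2/\kappa^2\le n_*/2$.

By Markov's inequality, with conditional probability at least $1/2$ the phase gets past oracle $t_1$. Then either it is the last phase, or $\ln(R_tb_t)$ has dropped by at least $\eta$ when the next phase starts. The total drop is at most
$$2\ln(a_0/b_k)\le4\ln L+(2k/d)\ln2,$$
because every semi-axis is within a factor $L$ of their geometric mean. The expected number of phases is thus $O(\ln(2L)+k/d)$, and the expected cost is $O(L^2(k+d\ln(2L)))$.

With ray-shooting queries we take $\tilde w=\hat w=w$. The agent is then deterministic, and every phase gets past its $t_1$. ■

## 7. Discussion and Future Work

On long sequences, for $\gamma\ge1/2$ and $L\le\sqrt{d/\ln d}$, the membership query complexity of shaping ellipsoids is now known up to a constant factor. CJS asked when sequential and simultaneous access are equivalent. Corollary 2.5 shows that they have the same complexity, up to a constant factor, in this range.

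Three gaps remain. The first is a logarithm for unrestricted ellipsoids, which comes from the precision required in step 4 of Algorithm 1.

**Question 1** *For $\gamma=1/2$, can an agent that never errs handle arbitrary ellipsoids with $O(d)$ expected membership queries per oracle?*

The second concerns short sequences, on which Algorithm 2 pays a start-up cost.

**Question 2** *Can the additive term $L^2d\ln(2L)$ be removed from Theorem 2.4?*

Finally, Theorem 2.2 holds for every $\gamma$, but our agents rely on Lemma 5.1.

**Question 3** *What is the complexity when $\gamma$ is so small that one step can exclude the center?*

## Appendix A.

### A.1 Nearly Triangular Guesses

**Proof of Lemma 3.2:**
Let $h=|J|\ge1$, the empty case being trivial. Let $Y$ and $D$ have columns $y^j$ and $z^j$, in increasing order of $j$. Let $M$ be the $h\times h$ matrix formed by the rows of $D$ indexed by $J$.

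Write $M=T+U$, with $T$ lower triangular and $U$ strictly upper triangular. Then $|\det T|\ge(s-1)^h$ and $\|U\|_F^2\le4h$. Since
$$T=\begin{pmatrix}I&-U\end{pmatrix}\begin{pmatrix}M\\ I\end{pmatrix},$$
the Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$(\det T)^2\le\det(I+UU^{\mathrm T})\det(I+M^{\mathrm T}M)\le5^h\det(I+D^{\mathrm T}D).$$
The last step uses the arithmetic–geometric mean inequality and $M^{\mathrm T}M\preceq D^{\mathrm T}D$.

For $X\sim N(0,\Sigma)$ and any vector $\mu$, we have $Ee^{-|X-\mu|^2/2}\le\det(I+\Sigma)^{-1/2}$. Before conditioning on $\|G\|\le4$, the $n$ rows of $\sqrt n\,GD$ are independent with law $N(0,D^{\mathrm T}D)$. Hence
$$P(\|GD-Y\|_F^2\le4h)\le e^{2hn}\,Ee^{-n\|GD-Y\|_F^2/2}\le\left(\frac{e^2\sqrt5}{s-1}\right)^{hn}.$$
Conditioning at most doubles this bound, and $2e^2\sqrt5/(s-1)\le s^{-1/2}$ for $s\ge1200$. ■

### A.2 Nested Ellipsoids

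**Proof of Lemma 5.1:**
We may assume that $S$ is the unit ball. The semi-axes of $S'$ are at most $1$ and have product at least $1/2$. So each lies in $[1/2,1]$, which is the first claim.

Let $c'$ be the center of $S'$, and suppose that $\delta=\|c'\|_{A'}\ge4/5$. Put $u=A'c'/|A'c'|$, and let $h=\|u\|_{A'^{-1}}$ be the half-width of $S'$ in direction $u$. Then $u\cdot c'=\delta h$, so $(1+\delta)h\le1$ and $h\le5/9$.

The central section of $S'$ orthogonal to $u$ lies in a ball of radius $\sqrt{1-\delta^2h^2}$. Therefore
$$\left(\frac{\mathrm{vol}(S')}{\mathrm{vol}(S)}\right)^2\le h^2(1-\delta^2h^2)^{d-1}\le h^2\left(1-\tfrac{16}{25}h^2\right)\le\frac{1625}{6561}<\frac14,$$
a contradiction. Thus $\delta<4/5$, and $|x|\le1/20$ implies $\|x-c'\|_{A'}\le1/10+4/5$. ■

### A.3 Computing Normals and Calibrating

In both proofs we rescale so that $\rho=1$. Then $R\in[1/2,2]$, $1/(2L)\le b\le2$, and $a\le2L$.

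**Proof of Lemma 6.1:**
We have $w=g+Bv/\|v\|_B$. By (6) and polarization, $O(d)$ exact values of $N$ determine it. This proves the claim for ray-shooting.

For membership queries, assume $|v|=1$. Since $\|y\|_B=(N(y)+N(-y))/2$, for $|y|\ge1/2$ we have
$$\|\nabla^2N(y)\|\le\|B\|/\|y\|_B\le400a/b^2\le800L^2.$$
Put $h=\xi/(1600L^2\sqrt d)$. As $N(v)\le20L$, bisection finds a number $\hat N$ within $h\xi/(4\sqrt d)$ of $N(v)$ using $O(\ln(dL/\xi))$ queries. The vector $D$ with entries $D_i=(N(v+he_i)-\hat N)/h$ then satisfies $|D-w|\le\xi/2$.

One query compares $D_i$ with any chosen number. By doubling and bisection, locate each $D_i$ in a grid of spacing $\epsilon/(2\sqrt d)$. By concavity, the total number of queries is
$$O\left(\sum_i\ln(2+|D_i|\sqrt d/\epsilon)\right)=O(d\ln(2+|w|/\epsilon)).$$
Rounding down gives the deterministic estimate. For the random one, compare $D_i$ with a uniform point of its grid cell. Round up if $D_i$ is larger, and down otherwise. Then $E\hat w=D$, and always $|\hat w-D|\le\epsilon/2$. ■

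**Proof of Lemma 6.2:**
For a unit vector $v$, put $w_\pm=\nabla N(\pm v)$. Then $|w_\pm|\le20L$, and
$$g=\frac{w_++w_-}2,\qquad Hv=\frac{v\cdot(w_+-w_-)}4\,(w_+-w_-)-(g\cdot v)g.$$
Let $\delta$ be any fixed negative power of $2L$. By Lemma 6.1, $O(d\ln(2L))$ queries give $g$ to within $\delta$, and any product $Hy$ to within $\delta|y|$.

We want to approximate $y^*=c-o=-H^{-1}g$, which has $|y^*|\le a$. We know that $1/4\le\|H\|\le6/b^2\le24L^2$. For every power of two $\beta\in[1/4,48L^2]$, run the recurrence
$$y_0=0,\qquad y_1=-g/\beta,\qquad y_{j+1}=2y_j-y_{j-1}-2(Hy_j+g)/\beta.$$
Let $\bar y$ be the average of $y_0,\dots,y_{n-1}$, where $n=\lceil40L/\eta\rceil$.

Consider the run with $\|H\|\le\beta<2\|H\|$, first without errors. Put $X=I-H/\beta$. Then $y_j-y^*=-T_j(X)y^*$, where $T_j$ is the Chebyshev polynomial. An eigenvalue $\cos\theta$ of $X$ corresponds to the eigenvalue $2\beta\sin^2(\theta/2)$ of $H$, and $|\sum_{j<n}\cos j\theta|\le1/\sin(\theta/2)$. Hence
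$$\|\bar y-y^*\|_H^2\le2\beta|y^*|^2/n^2\le24L^2/n^2\le(\eta/8)^2.$$

The exact iterates have norm at most $2a$. As long as the computed iterates are within $1$ of them, each step introduces an error of at most $48L\delta$. This error is later multiplied by a Chebyshev polynomial of the second kind in $X$, whose norm is at most $n$. Choose $\delta\le\eta/(768n^2L^2)$. By induction, all deviations are at most $48n^2L\delta\le\eta/(16L)$, and hence at most $\eta/8$ in the $A$-norm. The computed point $x=o+\bar y$ of this run therefore satisfies $\|x-c\|_A\le\eta/4$.

For the point $x$ of each run, use bisection on $[0,2]$ to approximate from below, to within $\eta/4$, the largest $\tau$ with $x\pm\tau e_1\in S$. Discard the run if $x\notin S$. Let $\hat R$ be the largest value found.

By (8), $\hat R\le R$. The run analyzed above gives $\hat R\ge(1-\eta/4)R-\eta/4\ge(1-\eta)R$. By (8) again, the point that attains $\hat R$ is central. There are $O(\ln(2L))$ runs of $O(L)$ steps each, which gives the stated cost. ■
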